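\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{deff}{Definition}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathbb{C}}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Non-Computable Capacities of Group Codes Over Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the average error criterion, the capacity of Abelian group codes has single-letter bounds which meet on symmetric channels. We show that there is no general formula once either the group is non-Abelian or the error is maximal. There is a finite non-Abelian group, and an additive noise channel over it, whose group capacity is not a computable real number. There is also a finite Abelian group, and a discrete memoryless channel, whose group capacity under the maximal error criterion is not computable. Both channels have rational transition probabilities. In neither setting can an algorithm, given the group and the channel, approximate the capacity within any fixed number of bits. The proofs combine two exact coding theorems with the undecidability of subgroup tests.
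\end{abstract}

\section{Introduction}
How much rate is lost when the codebook must be a group? For linear codes on symmetric channels nothing is lost \cite{elias,dobrushin}. Ahlswede showed that on general channels there is a loss, and introduced the capacity of group codes to measure it \cite{ahlswede}. Ahlswede and Gemma determined the capacity of cosets of linear codes for average error, and observed that their answer fails for maximal error \cite{gemma}. Como and Fagnani determined the capacity for all finite Abelian groups on symmetric channels \cite{como}. Sahebi and Pradhan gave single-letter bounds for Abelian groups on arbitrary discrete memoryless channels under average error \cite{sp11}; see also \cite{sp13,pang}.

Two questions remained. The first is the capacity of codes over non-Abelian groups, which arise as symmetry groups of signal sets \cite{slepian,loeliger}. Restrictions on the distance of such codes were found in \cite{forney,interlando}, and a relaxed class of codes was analyzed in \cite{sp12}, but no capacity formula was found even for symmetric channels. The second is the capacity of Abelian group codes when every codeword must be decoded reliably.

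We show that neither question has a computable answer in general. For each we construct one finite group and one channel with rational transition probabilities whose capacity is a non-computable real number. This excludes single-letter and finite-letter formulas, including formulas designed for that particular group. The earlier results of this kind that we know concern channels with memory or infinitely many states \cite{elkouss,boche}, or networks \cite{kuhne,li}. Here there is one sender, one receiver and no memory.

Our starting point is the constraint that subgroups place on the rate of a code over $\Z_{p^2}$ \cite{como,sp11}. In a non-Abelian group it can force the coordinates of a good code to be joined in pairs. The pairs form a graph, and we arrange for the rate to be a local statistic of this graph. Bowen, Chapman, Lubotzky and Vidick showed that the best value of such a statistic cannot be approximated by an algorithm \cite{bclv,bcv}. Their theorem, which builds on \cite{mip}, is the one deep result that we quote. It concerns an infinite family of instances, and we also show how to merge these into a single instance.

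The groups that we obtain are very large, and the non-Abelian construction needs some transition probabilities to be zero. We make no claim about Abelian groups under average error.

Section \ref{notation} gives the definitions. Section \ref{main} proves the two main theorems, and Section \ref{special} draws consequences. The lemmas are proved in the appendix.

\section{Definitions and notation}\label{notation}
\subsubsection{Group Codes}
A group code of length $n$ over a finite group $G$ is a subgroup $\code\le G^n$. A shifted group code is a coset $\code v$. This includes left shifts, since $v\code=(v\code v^{-1})v$.

\subsubsection{Channel Models}
Channels $(G,\mathcal Y,W)$ are discrete, memoryless and used without feedback. A channel is \emph{rational} if all $W(y|x)$ are rational. An \emph{additive noise channel} has output $Y=NX\in G$, with $N$ independent of $X$. Such a channel is symmetric under $G$, and shifting a code on the right does not change its performance.

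\subsubsection{Achievability and Capacity}
Let $C_G(W)$ be the supremum of the rates $\frac1n\log|\code|$ attained, as $n\to\infty$, by shifted group codes with vanishing average error probability. Define $C^{\max}_G(W)$ in the same way with the maximal error probability over codewords. Logarithms are binary and $h_2$ is the binary entropy function. Our lower bounds use no shift, so all results also hold for unshifted codes.

\subsubsection{Computability and Tests}
A real number is \emph{computable} if an algorithm outputs, on input $k$, a rational number within $2^{-k}$ of it.

Fix integers $d,\rho\ge1$ and a finite set $\Sigma$. Let $F$ be the set of words of length at most $\rho$ in the free group on $s_1,\dots,s_d$, with empty word $1$. A \emph{structure} is a finite nonempty set $X$ with permutations $s_1,\dots,s_d$ and a labeling $\lambda:X\to\Sigma$. The \emph{view} at $x\in X$ consists of the labels $(\lambda(wx))_{w\in F}$ and the set $\Phi(x)=\{w\in F:wx=x\}$. A \emph{test} $T$ consists of $d,\rho,\Sigma$ and an integer payoff $f$ for each possible view. Its value is
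\[
\val(T)=\sup_{X}\frac1{|X|}\sum_{x\in X}f(\text{view at }x),
\]
the supremum being over all structures. By listing structures, one can approximate $\val(T)$ from below. If $f$ takes values in $\{0,1\}$, we say that points pass or fail.

\begin{theorem}[\cite{bclv,bcv}]\label{quoted}
From a Turing machine one can compute a rational $\gamma>0$ and a test $T$, with $|\Sigma|=1$ and payoffs in $\{0,1\}$, such that $\val(T)=1$ if the machine halts and $\val(T)\le1-\gamma$ otherwise.
\end{theorem}

In \cite{bclv} the value is called the sofic value of a subgroup test, and a point faces one challenge drawn from a finite distribution. Requiring it to pass every challenge in the support gives the form above: this cannot raise the value, and it preserves the value $1$.

\section{Non-Computability of the Capacity of Group Codes}\label{main}
\subsection{Non-Abelian groups}
\begin{theorem}\label{thmA}
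There are a finite group $G$, which is a semidirect product of two Abelian groups of coprime orders, and a rational additive noise channel $W$ over $G$, such that $C_G(W)=C_G^{\max}(W)$ is not computable.
\end{theorem}
\textbf{Proof:} We turn a test into a problem about linear codes, and then build a channel whose capacity is the optimum of that problem.

\subsubsection{From tests to linear codes}
\begin{lemma}\label{single}
There is a test with nonnegative payoffs whose value is not computable.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{deff}
A \emph{link system} over $\F_q$ consists of a finite-dimensional space $K$, a finite list $\Xi$ of linear forms on $K$, and finitely many \emph{links}. A link $e$ is a pair $(P_e,S_e)$ of equally long lists of linear forms on $K$.

For a subspace $B\le K^n$ and a form $\alpha$, write $\alpha_i$ for the functional $b\mapsto\alpha(b_i)$ on $B$. We call $B$ \emph{balanced} if, for every link $e$, the multisets
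\[
\{\alpha_i:\alpha\in P_e,\ i\le n\},\qquad\{\alpha_i:\alpha\in S_e,\ i\le n\}
\]
are equal. Their members are the \emph{link functionals}. Let $z(B)$ be the number of pairs $(i,\xi)$ with $\xi\in\Xi$ and $\xi_i=0$.
\end{deff}

\begin{lemma}\label{links}
From a test $T$ with nonnegative payoffs one can compute positive integers $m,\Gamma$ and, for each prime $q>\Gamma$, a link system over $\F_q$ with the following properties.
\begin{itemize}
\item[(a)] There are balanced spaces $B\le K^n$ with $\dim B=mn$ and $z(B)/n$ arbitrarily close to $\val(T)$.
\item[(b)] For every balanced $B\le K^n$, the number $\Delta=mn-\dim B$ is nonnegative, and at most $\Gamma\Delta$ link functionals, counted with multiplicity, are zero.
\item[(c)] Every coset of a balanced $B$ contains a word $b$ with
\[
\#\{(i,\xi):\xi(b_i)=0\}\le n\val(T)+\Gamma\Delta.
\]
In particular $z(B)\le n\val(T)+\Gamma\Delta$.
\end{itemize}
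\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsubsection{Construction of the group and the channel}
Take $T$, $q$ and the link system as in Lemma \ref{links}. By Dirichlet's theorem, choose distinct primes congruent to $1$ modulo $q$: a prime $p_0$, and a prime $p_e$ for each link. Let $M$ be a direct sum of cyclic groups, called \emph{slots}. There is one slot $\Z_{p_e^2}$ for each entry of $P_e$ and of $S_e$, and one slot $\Z_{p_0}$ for each entry of $\Xi$. For each prime, fix a unit $\omega$ of order $q$ in the corresponding ring. Let $k\in K$ act on the slot of a form $\alpha$ as multiplication by $\omega^{\alpha(k)}$, and put $G=M\rtimes K$.

The noise $N$ lies in $M$, so the input $(a,k)$ gives the output $(a+N,k)$. The components of $N$ are independent and distributed as follows.
\begin{itemize}
\item On a $P_e$-slot, uniformly on the subgroup $p_e\Z_{p_e^2}$.
\item On an $S_e$-slot, uniformly on $\{0,1,\dots,p_e-1\}$.
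\item On a $\Xi$-slot, according to a fixed rational distribution of full support, for which the slot has Shannon capacity $\kappa\in[\frac{\log q}{2\Gamma},\frac{\log q}{\Gamma}]$.
\end{itemize}
Slots of the first two kinds have Shannon capacity $\log p_e$. With $c=\sum_e2|P_e|\log p_e$, we shall prove
\begin{equation}\label{capA}
C_G(W)=C_G^{\max}(W)=c+m\log q+\kappa\val(T).
\end{equation}
The numbers $c$, $\log q$ and $\kappa>0$ are computable, so the theorem follows from \eqref{capA} and Lemma \ref{single}.

\subsubsection{Lower bound}
Take $B$ as in Lemma \ref{links}(a), and replace it by a high direct power of itself. This preserves balance, $\dim B/n$ and $z(B)/n$. Each slot of $M^n$ has a functional $\alpha_i$. For each link, match the $P_e$-slots with the $S_e$-slots so that matched slots have the same functional.

On each matched pair use the code $\{(x,x):x\in\Z_{p_e^2}\}$. The first output reveals $x$ modulo $p_e$. This determines the noise on the second slot, and hence $x$, without error. On the $z(B)$ $\Xi$-slots with zero functional, use a linear code over $\F_{p_0}$ of rate close to $\kappa$ and small maximal error \cite{dobrushin}. Set the other $\Xi$-slots to zero.

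The direct sum $A$ of these codes is invariant under $B$, so $A\rtimes B$ is a subgroup of $G^n$. Its $K^n$-component is received intact. Its rate approaches $c+m\log q+\kappa z(B)/n$. Other block lengths are reached by padding with the identity.

\subsubsection{Upper bound}
Let $\code\le G^n$ have vanishing average error probability. Put $A=\code\cap M^n$, and let $B$ be the image of $\code$ in $K^n$. Then $|\code|=|A||B|$, and $A$ is invariant under $B$.

Divide the slots of $M^n$ into \emph{classes} according to their prime and their functional on $B$. In each ring $\omega-1$ is a unit, so $1+\omega+\dots+\omega^{q-1}=0$. Therefore, on the $p$-part of $M^n$, the operator $|B|^{-1}\sum_{b\in B}\omega^{-\chi(b)}\,b$ is the projection onto the class with functional $\chi$. It preserves $A$. Hence $A=\bigoplus_jA_j$, where $A_j$ is supported on class $j$.

Let $H_j$ be the conditional entropy of a uniform word of $A_j$ given its noisy version. Given its $K^n$-component, a uniform codeword of $\code$ is uniform on a coset of $A$. Fano's inequality thus gives $\sum_jH_j=H(X^n|Y^n)=o(n)$.

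Consider a class of prime $p=p_e$ with $a$ slots from $P_e$ and $a'$ slots from $S_e$. The Shannon capacities give
\[
\log|A_j|\le(a+a')\log p+H_j .
\]
Let $A_j[p]=\{x\in A_j:px=0\}$, and let $Z$ consist of its words that vanish on the $S_e$-slots. Adding a word of $Z$ to the input does not change the output distribution, so $\log|Z|\le H_j$. Also $|A_j|\le|A_j[p]|^2\le(p^{a'}|Z|)^2$. The two bounds together give
\begin{equation}\label{linkclass}
\log|A_j|\le\big(a+a'-(a-a')^+\big)\log p+2H_j.
\end{equation}

Now fix an integer $L$. A class of $s$ slots of prime $p_0$ satisfies $\log|A_j|\le\kappa s+H_j$. If $s\le L$, it also satisfies $\log|A_j|\le C_LH_j$ for a constant $C_L$. Indeed, there are finitely many nonzero codes of length at most $L$, and each has $H_j>0$ because the noise has full support.

Let $u$ be the sum of $(a-a')^+$ over all link classes. Let $z'$ be the number of $\Xi$-slots in classes of size greater than $L$. Summing over classes and using $p_e>q$, we get
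\begin{equation}\label{sizeA}
\log|A|\le cn-u\log q+\kappa z'+o(n).
\end{equation}

Match $P_e$-slots with $S_e$-slots inside each class as far as possible. Match the remaining slots of each link arbitrarily; this makes $u$ further pairs. Let $B'\le B$ be the subspace on which the two functionals of each further pair agree, and on which the functional of each $\Xi$-class of size greater than $L$ vanishes. Then $B'$ is balanced and $z(B')\ge z'$. With $\Delta=mn-\dim B'$,
\[
\dim B\le mn-\Delta+u+|\Xi|n/L .
\]
Combining this with \eqref{sizeA} and Lemma \ref{links}(c),
\begin{align*}
\log|\code|\le{}&n\big(c+m\log q+\kappa\val(T)\big)\\
&+(\kappa\Gamma-\log q)\Delta+\tfrac{|\Xi|n}{L}\log q+o(n).
\end{align*}
The coefficient of $\Delta$ is not positive. Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{capA}.\hfill$\square$

\subsection{Abelian groups and maximal error}
\begin{theorem}\label{thmB}
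There are a finite Abelian group $G$ of squarefree exponent and a rational channel $(G,\mathcal Y,W)$ such that $C^{\max}_G(W)$ is not computable.
\end{theorem}
\textbf{Proof:} We use the same link system. One component of the input now controls the erasure probabilities of the others, and an unbalanced code pays through its worst codewords.

\subsubsection{Construction of the group and the channel}
Take $T$ and a prime $q>4\Gamma$ in Lemma \ref{links}. For $k\in K$, a link $e$ and $v\in\F_q$, define
\begin{align*}
g_0(k)={}&\#\{\xi\in\Xi:\xi(k)=0\},\\
g_{e,v}(k)={}&\#\{\alpha\in P_e:\alpha(k)=v\}\\
&-\#\{\alpha\in S_e:\alpha(k)=v\}.
\end{align*}
Let $t$ range over $0$ and the pairs $(e,v)$. For $b\in K^n$ put $g_t(b)=\sum_ig_t(b_i)$. Let $G=K\times\prod_t\Z_{p_t}$, with distinct primes $p_t\ne q$. The channel delivers the component $k\in K$ intact. Independently for each $t$, it delivers component $t$ with probability
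\[
\pi_t(k)=\tfrac12+\theta_tg_t(k)
\]
and erases it otherwise. Put $\kappa_t=\theta_t\log p_t$ and $\Lambda=q^5\log q$. Taking the primes large, we can choose rational $\theta_t$ so that $\pi_t(k)\in[\frac14,\frac34]$ for all $k$, and
\[
\kappa_0\in\big[\tfrac{\log q}{8\Gamma},\tfrac{\log q}{4\Gamma}\big],\qquad
\kappa_{e,v}\in\big[\Lambda,\Lambda+\tfrac{\log q}{4\Gamma}\big].
\]
With $c=\frac12\sum_t\log p_t$, we shall prove
\begin{equation}\label{capB}
C_G^{\max}(W)=c+m\log q+\kappa_0\val(T).
\end{equation}
The theorem then follows from Lemma \ref{single}.

\subsubsection{Lower bound}
\begin{lemma}\label{erasure}
From a rational $\eta\in(0,\frac1{12})$ one can compute $\epsilon>0$ with the following property. For every prime $p$, every $R\in[\frac12,\frac34]$ and all large $n$, there is a linear code over $\F_p$ of length $n$ and dimension $\lfloor(R-3\eta)n\rfloor$ such that, if positions are kept independently with probabilities $\pi_i\ge\frac14$ and $\sum_i\pi_i\ge Rn$, then with probability $1-o(1)$ every nonzero codeword has more than $4\epsilon n$ nonzero kept positions. The term $o(1)$ is uniform in $(\pi_i)$.
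\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

Let $B$ be a high direct power of a space from Lemma \ref{links}(a). Every $b\in B$ has $g_{e,v}(b)=0$ and $g_0(b)\ge z(B)$. Take a code $A_t$ over $\F_{p_t}$ from Lemma \ref{erasure}, with $R=\frac12+\theta_0z(B)/n$ for $t=0$ and $R=\frac12$ otherwise. Then $B\times\prod_tA_t$ has vanishing maximal error probability. As $\eta\to0$, its rate approaches $c+m\log q+\kappa_0z(B)/n$.

\subsubsection{Upper bound}
A subgroup of $G^n$ is the product $B\times\prod_tA_t$ of its Sylow subgroups. Let $\tilde B$ be the coset of $B$ given by the shift. Fix $b\in\tilde B$ and all other components except the $t$th. Under the maximal error criterion, the resulting subcode is reliable. Fano's inequality gives $\log|A_t|\le\sum_i\pi_t(b_i)\log p_t+o(n)$. Choosing the worst $b$ separately for each $t$, we get
\begin{equation}\label{worst}
\log|\code|\le\log|B|+cn+\sum_t\kappa_t\min_{\tilde B}g_t+o(n).
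\end{equation}

\begin{lemma}\label{rank}
Let $\varphi_1,\dots,\varphi_u$ be affine functions on a finite affine space over $\F_q$. Give them signs $\varepsilon_j=\pm1$, with no function receiving both signs. Put
\[
g_v=\sum_j\varepsilon_j1\{\varphi_j=v\},\quad
\delta=\sum_{v\in\F_q}(\E g_v-\min g_v),
\]
where $\E$ is the uniform average. Then the linear parts of the $\varphi_j$ span a space of dimension at most $2u/q+q^5\delta$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

For each link $e$, consider the affine functions $b\mapsto\alpha(b_i)$ on $\tilde B$, with sign $+1$ for $\alpha\in P_e$ and $-1$ for $\alpha\in S_e$. Cancel equal functions of opposite signs. Let $u_e$ functions remain, half of each sign, and let $\delta_e$ be as in Lemma \ref{rank}. Since $\sum_vg_{e,v}=0$ and $\sum_v|\E g_{e,v}|\le u_e$,
\begin{equation}\label{osc}
\sum_v\kappa_{e,v}\min g_{e,v}\le\tfrac{\log q}{4\Gamma}u_e-\Lambda\delta_e .
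\end{equation}
Let $B'\le B$ be the common kernel of the linear parts of all remaining functions. It is balanced. With $\Delta=mn-\dim B'$, Lemma \ref{links}(b) gives $\sum_eu_e\le\Gamma\Delta$. Lemma \ref{rank} and $q>4\Gamma$ then give
\[
\dim B\le mn-\Delta+\Delta/2+q^5\textstyle\sum_e\delta_e .
\]
Finally, $\tilde B$ contains a coset of $B'$, so $\min g_0\le n\val(T)+\Gamma\Delta$ by Lemma \ref{links}(c). Substitute these bounds and \eqref{osc} in \eqref{worst}. The terms in $\delta_e$ cancel, and the coefficient of $\Delta\log q$ is at most $-1+\frac12+\frac14+\frac14=0$. This proves \eqref{capB}.\hfill$\square$

\section{Consequences}\label{special}
\subsection{Formulas and Converse Bounds}
Finitely many maximizations and minimizations of a computable continuous function, over finite sets and probability simplices, produce a computable number. No such expression can equal either capacity above. Both capacities can be approximated from below, by \eqref{capA} and \eqref{capB}. So the obstruction lies in the converse: no computable sequence of upper bounds converges to either of them.

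\subsection{Approximation Within a Constant}
\begin{cor}
Fix $D>0$. No algorithm, given a finite group $G$ and a rational additive noise channel $W$, always outputs $C_G(W)$ within $D$ bits. The same holds for $C_G^{\max}(W)$, with $G$ Abelian and $W$ an arbitrary rational channel.
\end{cor}
\begin{proof}
Take $T$ and $\gamma$ from Theorem \ref{quoted}. Both constructions are effective, and $\Gamma$ does not depend on $q$. Choose $q>4\Gamma$ with $\gamma\log q>32\Gamma D$. By \eqref{capA} or \eqref{capB}, the capacity equals a known computable number if the machine halts, and is more than $4D$ below that number otherwise.
\end{proof}

\subsection{Strictly Positive Channels}
\begin{cor}
For the Abelian group $G$ of Theorem \ref{thmB}, no algorithm computes $C^{\max}_G$ to arbitrary prescribed precision on all rational channels with strictly positive transition probabilities.
\end{cor}
\begin{proof}
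Take $\epsilon$ from Lemma \ref{erasure}, decreased so that it is rational and at most $\eta$. Let $W_\epsilon$ be the channel $W$ of Theorem \ref{thmB} with its output replaced by a uniform letter with probability $\epsilon$. The upper bound in \eqref{capB} holds for $W_\epsilon$ by data processing. With high probability at most $2\epsilon n$ letters are replaced, and the codes $A_t$ tolerate this. By the Gilbert--Varshamov argument, $B$ has a subspace of distance greater than $4\epsilon n$, at a cost in rate of at most $h_2(4\epsilon)+4\epsilon\log|K|+o(1)$. Thus $|C_G^{\max}(W_\epsilon)-C_G^{\max}(W)|$ has a computable bound tending to zero with $\eta$. An algorithm for positive channels would therefore compute $C_G^{\max}(W)$.
\end{proof}

\section{Conclusion}
The capacity of group codes can be a non-computable number for a non-Abelian group on an additive noise channel, and for an Abelian group under maximal error. Capacity formulas in these settings must therefore restrict the group or the channel. Our argument does not decide whether the average error capacity is computable for nilpotent groups, or for all groups on strictly positive channels.

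\begin{thebibliography}{99}
\bibitem{elias} P. Elias, ``Coding for noisy channels,'' \emph{IRE Conv. Rec.}, part 4, 1955.
\bibitem{dobrushin} R. L. Dobrushin, ``Asymptotic optimality of group and systematic codes for some channels,'' \emph{Theory Probab. Appl.}, vol. 8, 1963.
\bibitem{ahlswede} R. Ahlswede, ``Group codes do not achieve Shannon's channel capacity for general discrete channels,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{gemma} R. Ahlswede and J. Gemma, ``Bounds on algebraic code capacities for noisy channels I,'' \emph{Inform. Control}, vol. 19, 1971.
\bibitem{como} G. Como and F. Fagnani, ``The capacity of finite Abelian group codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{sp11} A. G. Sahebi and S. S. Pradhan, ``On the capacity of Abelian group codes over discrete memoryless channels,'' arXiv:1102.3243.
\bibitem{sp13} A. G. Sahebi and S. S. Pradhan, ``Abelian group codes for source coding and channel coding,'' arXiv:1305.1598.
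\bibitem{pang} J. C.-J. Pang, S. Pradhan and H. Mahdavifar, ``Abelian group codes for classical and classical-quantum channels: one-shot and asymptotic rate bounds,'' arXiv:2406.13243.
\bibitem{slepian} D. Slepian, ``Group codes for the Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 47, 1968.
\bibitem{loeliger} H.-A. Loeliger, ``Signal sets matched to groups,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{forney} G. D. Forney, ``On the Hamming distance properties of group codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
\bibitem{interlando} J. C. Interlando, R. Palazzo and M. Elia, ``Group block codes over nonabelian groups are asymptotically bad,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{sp12} A. G. Sahebi and S. S. Pradhan, ``Asymptotically good codes over non-Abelian groups,'' arXiv:1202.0863.
\bibitem{elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.
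\bibitem{boche} H. Boche, R. F. Schaefer and H. V. Poor, ``Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity,'' arXiv:2008.13270.
\bibitem{kuhne} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{bclv} L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, ``The Aldous--Lyons conjecture I: subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L. Bowen, M. Chapman and T. Vidick, ``The Aldous--Lyons conjecture II: undecidability,'' arXiv:2501.00173.
\bibitem{mip} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, ``MIP$^*$=RE,'' arXiv:2001.04383.
\bibitem{hm} M. Hochman and T. Meyerovitch, ``A characterization of the entropies of multidimensional shifts of finite type,'' \emph{Ann. of Math.}, vol. 171, 2010.
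\bibitem{minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{cv} A. K. Chandra and M. Y. Vardi, ``The implication problem for functional and inclusion dependencies is undecidable,'' \emph{SIAM J. Comput.}, vol. 14, 1985.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{single}}
We run all the tests of Theorem \ref{quoted} at once, on sets of geometrically decreasing density. Checking computations on grids and arranging them in levels are standard devices in the theory of tilings; compare \cite{hm}.

\subsubsection{Fixing $d$ and $\rho$}
We first show that Theorem \ref{quoted} holds with $d=6$ and $\rho=4$ if labels are allowed. Let $T$ be one of its tests, with $F=\{w_0,\dots,w_{r-1}\}$ and payoff $f(\Phi)$. The new test has permutations $t_1,t_2,t_3,u_1,u_2,u_3$. A label is a pair $(\mathbf i,\Phi)$, with an \emph{index} $\mathbf i\in\Z_r^3$ and a set $\Phi\subseteq F$. A point $y$ with this label passes if the following hold for all $a\ne b$.
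\begin{itemize}
\item[(i)] The label of $t_a^{\pm1}y$ is that of $y$ with $i_a$ changed by $\pm1$, and $u_a^{\pm1}y$ has index $\mathbf i$.
\item[(ii)] $t_at_by=t_bt_ay$ and $t_au_by=u_bt_ay$.
\item[(iii)] If $i_a=i_b$ then $u_ay=u_by$. If $w_{i_1}w_{i_2}=w_{i_3}$ then $u_1u_2y=u_3y$.
\item[(iv)] $f(\Phi)=1$, and $u_1y=y$ exactly when $w_{i_1}\in\Phi$.
\end{itemize}
A structure $X$ for $T$ gives a structure $X\times\Z_r^3$ with the same passing fraction. The point $(x,\mathbf i)$ has label $(\mathbf i,\Phi(x))$, the map $t_a$ increments $i_a$, and $u_a$ applies $w_{i_a}$ to $x$.

Conversely, suppose that $\epsilon N$ of $N$ points fail. Let $X$ be the set of points of index $\mathbf 0$. Using exponents in $\{0,\dots,r-1\}$, put $x[\mathbf i]=t_1^{i_1}t_2^{i_2}t_3^{i_3}x$ and $\pi_i=t_1^{-i}u_1t_1^i$. If $w_i$ is a generator, let it act on $X$ by a permutation that agrees with $\pi_i$ on $X\cap\pi_i^{-1}X$.

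The following deductions use (i)--(iv) only within a computable distance of $x\in X$. They therefore hold for all but $C\epsilon N$ points $x$, where $C$ is computable from $T$. By (ii),
\[
u_a(x[\mathbf i])=(t_a^{-i_a}u_at_a^{i_a}x)[\mathbf i].
\]
By (iii) at the indices $(i,i,i)$, this equals $(\pi_{i_a}x)[\mathbf i]$. By (iii) again, $\pi_i\pi_jx=\pi_kx$ whenever $w_iw_j=w_k$. In particular the empty word and inverses act correctly. Since $\pi_ix\in X$ by (i), induction on length gives $w_ix=\pi_ix$ for all $i$. So $x$ passes $T$, by (iv).

Also by (i), all but $C\epsilon N$ points have the form $x[\mathbf i]$ with $x\in X$, so $|X|\ge(1-C\epsilon)N/r^3$. If $\val(T)\le1-\gamma$, it follows that $\epsilon\ge\gamma/(2Cr^3)$, as required.

From now on $F$ is the set of words for $d=6$ and $\rho=4$, the generators are again called $s_1,\dots,s_6$, and $T_j$ is the test just obtained from the $j$th Turing machine. We number its labels from $0$.

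\subsubsection{Evaluating tests in boxes}
Let $\mathcal D$ be a set of \emph{directions}, consisting of a direction $*$, one direction for each $w\in F$, and a fixed number of work directions. A \emph{box} is a set $\prod_{a\in\mathcal D}\{0,\dots,L_a\}$, and $h=L_*$ is its \emph{height}. A finite automaton that starts at the origin, takes unit steps and senses the walls is a counter machine. It can carry out any algorithm for which the work directions are long enough \cite{minsky}.

Fix such an automaton, with a start state for each $\Phi\subseteq F$, that acts as follows. It checks by diagonal walks that $h\ge1$ and that every side is at most $h$. It finds the exponent $j$ of $2$ in $h$ by repeated halving. It computes $T_j$ and checks that $((L_w)_{w\in F},\Phi)$ is a passing view of $T_j$. It accepts if all checks succeed, and rejects if a check fails or it runs out of room.

Let $T'_h$ be the test with labels $\{0,\dots,h\}$ in which $((L_w),\Phi)$ passes if some box of height $h$ with these sides $L_w$ is accepted from $\Phi$. This test is computable from $h$. Once $j$ is found, the room needed is bounded by a computable function of $j$. So from $j$ we can compute a large odd multiple $h_j$ of $2^j$ with
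\begin{equation}\label{hj}
\val(T'_{h_j})=\val(T_j).
\end{equation}

\subsubsection{The single test}
We define a test $U$ by local rules on finitely many permutations and flags; the flags of a point form its label. A permutation together with a flag for its domain encodes a partial injection. There is one partial injection $t_a$ for each $a\in\mathcal D$. A \emph{root} is a point $o$ at which no $t_a^{-1}$ is defined. Let $L_a(o)$ be the number of times $t_a$ can be applied to $o$. It is finite, and we call $L_*(o)$ the height of $o$.

Order $\mathcal D$. The \emph{parent} of a non-root $y$ is $t_a^{-1}y$ for the last $a$ for which this is defined. The \emph{region} of a root is the set of points whose chain of parents ends there. Regions of distinct roots are disjoint. The first rule is:
\begin{itemize}
\item[(R1)] If $a\ne b$ and $t_ay$ is defined, then each of $t_b$ and $t_b^{-1}$ is defined at $y$ exactly when it is defined at $t_ay$. If $t_by$ is also defined, then $t_at_by=t_bt_ay$.
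\end{itemize}
If (R1) holds throughout the region of $o$, then the region is a box with sides $L_a(o)$. Indeed, suppose the first $k$ directions generate a box $Z$ in the region. By (R1), no later $t_b^{-1}$ is defined on $Z$, and the next map $t$ is defined on all of $Z$ or on none of it. In the former case $tZ$ is a copy of $Z$ whose points have their parents in $Z$, so it lies in the region. The same argument applies to $t^2Z,t^3Z,\dots$ until $t$ is undefined.

For a word $\mu$ in the permutations, the condition ``$\mu o$ is a root and $L_b(\mu o)=L_a(o)$'' can be enforced by rules checked in this box. Use a new permutation $\nu$ with $\nu o=\mu o$, and a flag passed from $o$ along $t_a$. At each flagged $y$ require $\nu t_ay=t_b\nu y$, with both sides defined or both undefined. Starting instead from $\nu t_ao=\mu o$ enforces $L_b(\mu o)=L_a(o)-1$.

Acceptance of the box is also enforced by local rules. Each point carries a set of states of the automaton. The root carries the start state, the marked pairs of points and states are closed under the transitions, and no rejecting state is marked. With these devices we impose:
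\begin{itemize}
\item[(R2)] For each root $o$, every $s_i^{\pm1}o$ is a root of the same height.
\item[(R3)] Every point has a tag $1$ or $2$. For a root $o$ of height $h\ge1$, the points $\mu_1o$ and $\mu_2o$ are roots of height $h-1$ with tags $1$ and $2$ respectively.
\item[(R4)] Every point has a residue modulo $Q$, which $\mu_0$ increases by one. Roots of height $0$ have residue $0$.
\item[(R5)] A root $o$ may be flagged as \emph{paid}. Then $L_w(o)=L_1(wo)$ for all $w\in F$, and its box is accepted from $\Phi(o)$.
\end{itemize}
Here $\mu_0,\mu_1,\mu_2$ are new permutations, and $Q$ is an integer with $Q\ge\sum_{h\ge0}2^{-h}(h+1)^{|\mathcal D|}$. In $U$, a point earns $1$ if it is a paid root, and loses $|F|+6$ if some rule fails there. We claim that
\begin{equation}\label{sum}
\val(U)=\frac1Q\sum_{h\ge0}2^{-h}\val(T'_h).
\end{equation}

\subsubsection{Its value}
For the upper bound, let the rules fail at $v$ of $N$ points. Call a root \emph{bad} if its region contains such a point. Let $X_h$ be the set of roots of height $h$, of which $v_h$ are bad. Then $\sum_hv_h\le v$. Rules (R4) and (R3) give
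\[
|X_0|\le N/Q+2v,\qquad 2(|X_h|-v_h)\le|X_{h-1}|.
\]
Hence $|X_h|\le2^{-h}N/Q+e_h$, with $e_h\ge0$ and $\sum_he_h\le6v$.

Make each nonempty $X_h$ a structure: keep $s_i$ wherever it maps into $X_h$, extend it to a permutation, and label $o$ by $\min(L_1(o),h)$. Suppose $o\in X_h$ is paid and no $wo$ with $w\in F$ is a bad root. By (R2) all these points lie in $X_h$, and by (R5) the point $o$ passes $T'_h$. At most $|F|v$ paid roots are exceptions. So the number of paid roots is at most
\[
\frac NQ\sum_h2^{-h}\val(T'_h)+(6+|F|)v ,
\]
which proves the upper bound in \eqref{sum}.

For the lower bound, fix $H$ and a nearly optimal structure for each $T'_h$ with $h\le H$. For suitably divisible $N$, take $2^{-h}N/Q$ roots of height $h$, arranged as copies of that structure. Give each passing root an accepted box and flag it as paid. Give each other root a box with $L_*=h$, with $L_1$ equal to its label, and with all other sides zero. By the choice of $Q$, at most $N$ points are used. Make up the number $N$ with points fixed by every $t_a$. The numbers of roots are exactly those needed for (R3) and (R4). The auxiliary maps $\nu$ are injective where prescribed, so they extend to permutations. No rule fails, and letting $H\to\infty$ proves \eqref{sum}.

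All terms of \eqref{sum} can be approximated from below, uniformly in $h$. If the sum were computable, subtracting the other terms would also approximate each term from above. Then \eqref{hj} would decide the halting problem. Finally, add a constant to the payoff of $U$ to make it nonnegative.\hfill$\square$

\subsection{Proof of Lemma \ref{links}}
The links below play the role of inclusion dependencies between the columns of a table, a classical way to encode word problems \cite{cv}.

\subsubsection{Clauses}
Add to each label one of $|F|$ colors, and identify the enlarged label set with $\Z_m$. For $\tau:F\to\Z_m$, let $\Phi_\tau$ be the set of words $w$ for which $\tau(w)$ and $\tau(1)$ have the same color. The \emph{clause} of $\tau$ holds at a point $i$ if $\lambda(wi)=\tau(w)$ for all $w\in F$, and $wi=i$ for all $w\in\Phi_\tau$. List it $f(\tau,\Phi_\tau)$ times, where $f$ ignores the colors.

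At most one $\tau$ has its clause satisfied at $i$, and then $\Phi_\tau=\Phi(i)$. So the number of listed clauses satisfied at $i$ is at most the payoff of $i$. Equality holds everywhere if $i$ and $wi$ get different colors whenever they are distinct, and a greedy coloring achieves this. Thus $\val(T)$ is the supremum of the average number of satisfied clauses.

\subsubsection{The link system}
Let $K$ have coordinates $x_{w,a}$ and $y_{w,a}$ for $w\in F$ and $a\in\Z_m$. Let $\mathbf v_w$ be the tuple of the $2m$ coordinates with first index $w$. For any tuple $\mathbf u=(u_1,\dots,u_r)$, put $[\mathbf u]=\sum_l2^{l-1}u_l$. We take $q>2^r$ for all lengths $r$ that occur. If $\mathbf u$ and $\mathbf u'$ are $r$-tuples of elements of one basis, uniqueness of binary expansions gives
\begin{equation}\label{pack}
[\mathbf u]\ne0,\qquad[\mathbf u]=[\mathbf u']\iff\mathbf u=\mathbf u'.
\end{equation}
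There are four kinds of links, in which $s$ ranges over $s_1,\dots,s_d$.
\begin{itemize}
\item[(L1)] The list $(y_{1,a})_a$ against the list $(x_{1,a})_a$.
\item[(L2)] Each coordinate of $\mathbf v_w$, for $w\ne1$, against the corresponding coordinate of $\mathbf v_1$.
\item[(L3)] $[\mathbf v_s]$ against $[\mathbf v_1]$.
\item[(L4)] $[\mathbf v_w,\mathbf v_{sw}]$ against $[\mathbf v_1,\mathbf v_s]$, for $w,sw\in F$.
\end{itemize}
Translate $\lambda(wi)=a$ as $y_{w,0}=x_{w,a}$, and $wi=i$ as $x_{w,0}=x_{1,0}$. Each listed clause becomes an equality $\mathbf u=\mathbf u'$ of tuples of coordinates. Put the form $[\mathbf u]-[\mathbf u']$ in $\Xi$.

Given a structure on $\{1,\dots,n\}$, let $\Omega=\{1,\dots,n\}\times\Z_m$. Map $\zeta\in\F_q^\Omega$ to the word $b\in K^n$ with
\[
x_{w,a}(b_i)=\zeta(wi,a),\quad y_{w,a}(b_i)=\zeta(wi,a+\lambda(wi)).
\]
The image is balanced and has dimension $mn$. By \eqref{pack}, its number $z$ counts the satisfied clauses. This proves (a).

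\subsubsection{Balanced spaces}
Let $B$ be balanced, and fix for each link a bijection matching equal functionals. Implied constants below are computable from $T$ and independent of $q$ and $n$.

By (L1) and (L2), every coordinate $u$ at every position $i$ agrees on $B$ with some $x_{1,a}$ at some position $j$. Following the bijections, we obtain a \emph{symbol} $\sigma(i,u)=(j,a)\in\Omega$, with $\sigma(i,x_{1,a})=(i,a)$. Each symbol occurs $2|F|$ times. Thus $B$ embeds in $\F_q^\Omega$ with codimension $\Delta\ge0$. Replacing coordinates by their symbols extends each functional $\alpha_i$ to a form $\hat\alpha_i$ on $\F_q^\Omega$.

Consider a family of nonzero forms on $\F_q^\Omega$ that vanish on $B$, in which each form involves $O(1)$ symbols and each symbol is involved in $O(1)$ forms. A constant fraction of them have disjoint supports and are therefore independent. So the family has $O(\Delta)$ members. By \eqref{pack}, this applies to the extensions of the zero link functionals, which proves (b). It also applies to the nonzero differences between extensions of matched functionals. Hence, with $O(\Delta)$ exceptions, tuples matched in (L3) and (L4) have identical symbols.

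Let $s$ act on $\{1,\dots,n\}$ by the bijection of (L3). Let $\lambda(i)$ be the second component of $\sigma(i,y_{1,0})$. For all but $O(\Delta)$ positions $i$, each link (L4) matches $i$ with a position $j$ such that
\begin{align*}
\sigma(i,\mathbf v_w)&=\sigma(j,\mathbf v_1),\\
\sigma(i,\mathbf v_{sw})&=\sigma(j,\mathbf v_s)=\sigma(sj,\mathbf v_1).
\end{align*}
The tuple $\sigma(j,\mathbf v_1)$ determines $j$. So, for these $i$, the identity $\sigma(i,\mathbf v_w)=\sigma(wi,\mathbf v_1)$ holds for $w$ if and only if it holds for $sw$. It holds for $w=1$, and hence for all $w\in F$. For these $i$, by \eqref{pack}, the equality $\hat\xi_i=0$ implies that the clause of $\xi$ holds at $i$. Therefore
\begin{equation}\label{formal}
\#\{(i,\xi):\hat\xi_i=0\}\le n\val(T)+O(\Delta).
\end{equation}

Now take a coset $b^0+B$. Choose $\zeta\in\F_q^\Omega$, one symbol at a time, so that $\xi(b^0_i)+\hat\xi_i(\zeta)\ne0$ whenever $\hat\xi_i\ne0$. Each such form forbids one value of its last symbol, so this is possible once $q$ exceeds a constant. Changing at most $\Delta$ symbols moves $\zeta$ into $B$ and affects $O(\Delta)$ forms. With \eqref{formal}, this proves (c), for $\Gamma$ larger than all the constants used.\hfill$\square$

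\subsection{Proof of Lemma \ref{erasure}}
Let $k=\lfloor(R-3\eta)n\rfloor$ and draw a uniform $k\times n$ generator matrix. Since $k\le3n/4$ and $h_2(\frac1{30})+\frac1{30}<\frac14$, with high probability it has rank $k$ and minimum distance at least $n/30$. A uniform $k\times k$ matrix has corank at least $j$ with probability at most $4p^{-j^2}$, by counting $j$-dimensional subspaces. So, with high probability, every set of $k$ columns has rank at least $k-2\sqrt n$. Fix a matrix with these properties.

Choose $\epsilon$ with $4\epsilon\le\eta/60$ and $h_2(4\epsilon)<\eta/240$. We use the standard sprinkling argument. Write the kept set as a union of independent sets $S_1$ and $S_2$, which contain position $i$ with probabilities $(\pi_i-\eta)/(1-\eta)$ and $\eta$. By Hoeffding's inequality, $|S_1|\ge k+4\epsilon n$ with probability $1-o(1)$.

In that case at most $2^{h_2(4\epsilon)n}p^{2\sqrt n}$ codewords have at most $4\epsilon n$ nonzero positions in $S_1$. By the Chernoff bound, each nonzero one has at most $4\epsilon n$ nonzero positions in $S_2$ with probability at most $e^{-\eta n/240}$. A union bound completes the proof.\hfill$\square$

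\subsection{Proof of Lemma \ref{rank}}
Choose an origin. Group the nonconstant $\varphi_j$ by the line spanned by their linear part. At most $u/q$ groups have $q$ or more members. Call the other groups \emph{small}.

A small group, with line spanned by $\chi$, contributes an integer function $f_v(\chi)$ to $g_v$. We claim that some $f_v$ is nonconstant. Fix a member $\varphi$. Each different member agrees with $\varphi$ at no more than one value of $\chi$. So at some value of $\chi$, only copies of $\varphi$ take the value $v$ that $\varphi$ takes there. They have one sign, so $f_v\ne0$ at that point. On the other hand, each of the fewer than $q$ members takes the value $v$ once, so $f_v$ vanishes somewhere. This proves the claim.

Let the lines of the small groups span a space of dimension $r$, and assume $r>0$. For some $v$, there are $r'\ge r/q$ independent lines whose functions $f_v$ are nonconstant. Extend their generators $\chi_1,\dots,\chi_{r'}$ to a coordinate system. We bias these coordinates as in a Riesz product. Independently, set each of them to a minimizer of its $f_v$ with probability $\theta$, and draw it uniformly otherwise. Draw the other coordinates uniformly.

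Compared with the uniform distribution, the mean contribution of each of the $r'$ groups falls by at least $\theta/q$. Every other nonconstant $\varphi_j$ involves a uniform coordinate or at least two biased coordinates, so its mean contribution changes by at most $\theta^2$. Thus
\[
\delta\ge\theta r/q^2-\theta^2u .
\]
Taking $\theta=r/(2q^2u)$ gives $r\le2q^2\sqrt{u\delta}\le u/q+q^5\delta$. The groups that are not small add at most $u/q$ to the dimension.\hfill$\square$

\end{document}
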